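\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\hat{\widehat}
\def\tilde{\widetilde}
\def\P{{\rm pr}}
\def\var{{\rm var}}
\def\tr{{\rm tr}}
\def\Id{{\rm Id}}
\def\G{{\cal G}}
\def\M{{\cal M}}

\begin{document}
\title{What Minimization and Other Covariate-Adaptive Randomization Methods Can Add to Covariate Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a fixed number of strata, a properly adjusted estimator of a treatment effect has the same limiting distribution under simple and covariate-adaptive randomization. Methods such as minimization, however, are chosen when the covariates are too many for that theory. For two-arm trials with covariates of any dimension, we ask whether a randomization scheme can deliver full efficiency when no analysis of a simply randomized trial can. We give two negative answers. For testing, we convert any covariate-adaptive scheme for $n$ patients, and any statistic that is efficient under it, into an exact test with the same local power in a simply randomized trial of $n+o(n)$ patients. The conversion uses no model. For the average treatment effect, some scheme and estimator attain the semiparametric bound uniformly over a bounded class of prognostic functions, at every noise level, if and only if this is possible under simple randomization, and if and only if the class has metric entropy $o(n)$. What the scheme does affect is the speed of approach to the bound. Over a convex class, a minimax excess variance $\gamma$ under simple randomization can be reduced at best to the order $\gamma^2$ by sequential schemes, and to $\exp(-C/\gamma)$ by unrestricted ones. Both rates are sharp. In an additive model with many independent factors, minimization attains the best sequential rate.
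\end{abstract}

\section{Introduction}

Consider a trial in which $n$ patients are to be divided between two treatments in a given ratio, and in which baseline covariates predict the response. The covariates can be used at two stages. At the design stage they can be balanced by covariate-adaptive randomization, for instance by stratified permuted blocks (Zelen 1974), minimization (Taves 1974; Pocock and Simon 1975), or a model-based biased coin (Atkinson 1982). If all patients are known in advance, the balance can be optimized directly (Bertsimas et al.\ 2015; Kallus 2018). At the analysis stage the covariates can be adjusted for. How much the first use adds to the second has long been debated; see Senn et al.\ (2010).

Ye et al.\ (2022) gave an answer for a fixed number of strata. Extending a result of Bugni et al.\ (2019), they showed that post-stratified and regression-adjusted estimators have one limiting distribution under all schemes whose within-stratum allocation proportions converge to the target, simple randomization included. For a fixed population, the variance bound of Hahn (1998) is likewise unaffected by balancing (Armstrong 2022; Rafi 2023; Bai et al.\ 2023). Ye et al.\ pointed out that their theory needs every stratum to be large, and they left open how covariates should be divided between randomization and adjustment. The restriction matters, because minimization is adopted precisely when the strata are too many. A scheme does not have to estimate a function in order to balance it, so one might expect design to succeed in problems too large for adjustment.

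Results for growing dimension mostly fix either the design or the analysis. Wager et al.\ (2016), Jiang et al.\ (2023) and Gu et al.\ (2025) studied high-dimensional adjustment under simple or stratified randomization. Harshaw et al.\ (2024) and Tao and Zhang (2026) studied unadjusted estimators under particular balancing schemes, and the former showed that their scheme acts like a ridge adjustment. Bhat et al.\ (2020) optimized sequential allocation for least squares in a linear model. Closest to our question, Cytrynbaum (2026) obtained lower bounds on the excess variance over all designs, for the unadjusted estimator and for H\"older and Sobolev classes. Li and Simchi-Levi (2026) gave lower bounds on the distance from an oracle efficient estimator in sequential experiments. These results do not say whether the best combination of design and analysis can be efficient when analysis alone cannot.

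In this paper we answer that question without restricting the dimension, the scheme or the analysis. We show how to turn any efficient covariate-adaptive test into an equally powerful exact test under simple randomization. For the average treatment effect we find a necessary and sufficient condition for the variance bound to be attainable, and the condition does not involve the design. We also determine how far sequential and unrestricted schemes can reduce the excess over the bound. The main idea is to run the scheme on every $n$-subset of a slightly larger group of patients, and to prove that very few directions can be balanced in all these runs.

Several ingredients are borrowed. For independent observations, Klaassen (1987) showed that an asymptotically linear estimator yields a consistent estimator of its influence function, and Theorem 1 is a counterpart for arbitrary dependent assignments. Randomization tests on residuals are discussed by Rosenbaum (2002). The rounding and volume argument in Lemma 1 adapts the determinant bound of Lov\'asz et al.\ (1986). The use of local entropy follows Le Cam (1973) and Birg\'e (1983). The link between second-order risk and estimation of a nuisance function appears, for partially linear models, in Golubev and H\"ardle (2000).

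\section{Preliminaries}

For patient $i$, let $W_i$ be the covariates, $Y_i^{(0)}$ and $Y_i^{(1)}$ the potential responses, $I_i\in\{0,1\}$ the assignment, and $Y_i=Y_i^{(I_i)}$ the observed response. The target proportion for treatment 1 is $\pi\in(0,1)$. Put
\[
p=\min(\pi,1-\pi),\qquad v=\pi(1-\pi),\qquad u_i=I_i-\pi,\qquad T_i=u_i/v .
\]
We work under three conditions.
\begin{description}
\item[(C1)] The triples $(W_i,Y_i^{(0)},Y_i^{(1)})$ are independent draws from a population $P$. The covariate space is arbitrary, and both it and $P$ may change with $n$.
\item[(C2)] Each $I_i$ is a measurable function of $W_1,\ldots,W_n$ and a random element $\omega$ that is independent of the patients.
\item[(C3)] The allocation ratio is rational: $\pi=a/q$ with $a$ and $q$ fixed coprime positive integers.
\end{description}
A scheme satisfying (C2) is called covariate-adaptive. No balancing property is assumed. A scheme is called adaptive if $I_i$ may also depend on $Y_1,\ldots,Y_{i-1}$, as in Armstrong (2022). We distinguish three nested classes of schemes.
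\begin{description}
\item[Simple.] The $I_i$ are independent Bernoulli$(\pi)$ variables, independent of the patients.
\item[Sequential.] The assignment $I_i$ does not use $W_{i+1},\ldots,W_n$.
\item[Unrestricted.] All covariates may be used for every assignment.
\end{description}
Permuted blocks, biased coins, urn designs and minimization are sequential, whatever the number of factors, the weights or the imbalance measure. Matched pairs and optimized allocations belong to the last class.

We write $|\cdot|$ for the Euclidean norm, $\Id$ for the identity matrix, $\preceq$ for the positive semidefinite order, and $\Phi$ for the standard normal distribution function. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\pi$ and may change from line to line.

\section{Inference on Treatment Effect}

We begin with testing. Call $P$ null if $Y^{(0)}$ and $Y^{(1)}$ have the same conditional distribution given $W$. The response may be of any type. Suppose that we are given a covariate-adaptive scheme for $n$ patients, called the original scheme, and a real statistic $A$ computed from $\{W_i,I_i,Y_i,\ i\le n\}$. Under a null population, efficient statistics have the form
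\begin{equation}
A=\sum_{i=1}^n u_i\,e(W_i,Y_i)+R,\qquad E\{e(W,Y)\mid W\}=0, \label{lin}
\end{equation}
with $R=o_p(n^{1/2})$. The score $e$ depends on $P$ and is unknown. For a comparison of means it is $Y-E(Y\mid W)$. The remainder may be small because of the scheme, the analysis, or any interplay of the two.

Now consider a new trial with $N=n+m$ patients, $1\le m\le n$, randomized by another scheme, for instance simple randomization. Let $\tilde u\in\mathbb R^N$ be its vector of centered assignments. Fix $\lambda>0$ and analyze the new trial as follows.
\begin{enumerate}
\item Set the actual assignments aside. Draw $n$ of the $N$ patients at random, in random order, and run the original scheme on them. Compute $A$ from their covariates, their observed responses and these mock assignments. Let $u\in\mathbb R^N$ contain the centered mock assignments, with zeros for the patients not drawn.
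\item Let $E_*$ be the expectation over step 1 with the data held fixed, and put
\[
G=\frac Nn E_*(uu^T),\qquad \hat e=\frac Nn\,G_\lambda^{-}E_*(uA).
\]
Here $G_\lambda^-$ inverts $G$ on the eigenspaces with eigenvalue above $\lambda$ and vanishes on the others. Thus $\hat e$ is a principal components regression of $A$ on the mock assignments.
\item Compare $\tilde A=\tilde u^T\hat e$ with its distribution over re-randomizations of the new trial, keeping $\hat e$ fixed.
\end{enumerate}
Let $e\in\mathbb R^N$ also denote the vector of the scores $e(W_i,Y_i)$. All proofs are in the Supplementary Material.

\begin{theorem}
Assume (C1)--(C3) for both schemes, and suppose that the new scheme satisfies $E(\tilde u\tilde u^T\mid W_1,\ldots,W_N)\preceq\Lambda\,\Id$.

(a) For every $N$ and every null population, the rejection probability of the test in step 3 is at most its nominal level.

(b) If $P$ is null and (\ref{lin}) holds under the original scheme with $E(e^2\mid W)\le1$ and $E(R^2)\le n\varepsilon$, then
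\[
\frac1N E(\tilde A-\tilde u^Te)^2\le\Lambda\Big\{b(\lambda)+\frac\varepsilon\lambda\Big\},\qquad
b(\lambda)=\frac1N+\frac{2\log(96qn/m)}{\log(1+1/\lambda)} .
\]
If the original scheme is sequential, $b(\lambda)$ may be replaced by $2/(p^2m)+8\lambda n/(p^4m)$.
\end{theorem}

The constant $\Lambda$ is the measure of accidental bias of Efron (1971). It equals $v$ for simple randomization, and is at most $2v$ for permuted blocks with any number of strata. Nothing in the bound depends on the dimension of $W$ or on the complexity of $e$. It tends to zero whenever $\varepsilon\to0$, for suitable $\lambda$ and $m=o(n)$. If the original scheme is minimization or any other sequential scheme, the best $\lambda$ gives the bound $C\Lambda\{1/m+(\varepsilon n/m)^{1/2}\}$. No asymptotic theory of the scheme is needed.

Under equal allocation, the hypothesis (\ref{lin}) can be replaced by one about power alone. Let $\pi=1/2$ and fix $h,L>0$. Let ${\cal F}_n$ be any family of pairs $(P,e)$ with $P$ null, $|e|\le L$, $E(e\mid W)=0$ and $E(e^2)=1$. Each pair defines a local alternative, under which the conditional law of $Y^{(t)}$ given $W$ has density $1+(2t-1)he/n^{1/2}$ with respect to its law under $P$. Call a statistic $B_n$ efficient over ${\cal F}_n$ if, for every $z$ and uniformly over ${\cal F}_n$, the probability $\P(B_n>z)$ tends to $1-\Phi(z)$ under $P$ and to $1-\Phi(z-h)$ under the alternative. Under every covariate-adaptive scheme, this is the limiting power of the Neyman--Pearson test that knows $P$ and $e$.

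\begin{corollary}
Suppose that some statistic is efficient over ${\cal F}_n$ under some sequence of covariate-adaptive schemes for $n$ patients. Then, for simply randomized trials with $n+o(n)$ patients, there is a randomization test that has level $\alpha$ under every null population and whose power tends to $1-\Phi\{\Phi^{-1}(1-\alpha)-h\}$ uniformly over ${\cal F}_n$.
\end{corollary}

We turn to the average treatment effect $\theta=E(Y^{(1)}-Y^{(0)})$ for a real response. The treatment effects may now be large and heterogeneous. Write $\mu_t(W)=E(Y^{(t)}\mid W)$ and $\tau=\mu_1-\mu_0$. The bound of Hahn (1998) at allocation $\pi$ is
\[
V(P)=E\{\var(Y^{(1)}\mid W)/\pi+\var(Y^{(0)}\mid W)/(1-\pi)\}+\var\{\tau(W)\}.
\]
When $W$ is the stratum, this is the variance $\sigma_U^2+\sigma_V^2$ in Theorem 1 of Ye et al.\ (2022). The function to be balanced or adjusted for is the prognostic function $g=(1-\pi)\mu_1+\pi\mu_0$. Define $\xi^{(0)}$ and $\xi^{(1)}$ by
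\[
Y^{(1)}=g(W)+\pi\theta+\xi^{(1)},\qquad Y^{(0)}=g(W)-(1-\pi)\theta+\xi^{(0)} .
\]
Fix a covariate distribution $Q$, a nonempty class $\G$ of functions bounded by 1 in absolute value, and a noise level $\sigma\ge1$. Let $\M(\G,\sigma)$ be the set of all populations with
\[
W\sim Q,\qquad g\in\G,\qquad E\{\exp(|\xi^{(t)}|/\sigma)\mid W\}\le3\quad(t=0,1).
\]
No functional form is imposed on $\tau$, the conditional variances or the error distributions. The minimax excess variance is
\[
\Delta=\inf\ \sup_{P\in\M(\G,\sigma)}\{nE(\hat\theta-\theta)^2-V(P)\}/\sigma^2,
\]
where the infimum is over all estimators and over a class of schemes. We write $\Delta_{\rm sr}$, $\Delta_{\rm seq}$ and $\Delta_{\rm all}$ for simple randomization, sequential adaptive schemes and unrestricted adaptive schemes.

Let $\|\cdot\|$ be the norm of $L^2(Q)$. Let $H(\delta)$ be the logarithm of the largest size of a subset of $\G$ whose pairwise distances lie in $[\delta,4\delta]$, and put
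\[
\rho(x)=\sup\{\delta^2: H(\delta)\ge x\delta^2\},\qquad \sup\emptyset=0.
\]
For example, $\rho(n)$ has the order $K/n$ for bounded functions of $K\le n$ equally likely strata. Call $\G$ star-shaped if it contains the segment from one fixed member to each other member. Convex classes and the usual sparse classes are star-shaped.

\begin{theorem}
Assume (C1), (C3) and $n\ge4$. There are positive constants $c_1$ and $C_1$, depending only on $\pi$, such that the following holds with $\gamma_+=\rho(c_1n/\sigma^2)/\sigma^2$ and $\gamma_-=\rho(C_1n/\sigma^2)/\sigma^2$.

(a) $\Delta_{\rm sr}\le C(\gamma_++1/n)$, and an unbiased estimator achieves this bound.

(b) If $n\gamma_-\ge C$, then $\Delta_{\rm sr}\ge c\gamma_-$, $\ \Delta_{\rm seq}\ge c\gamma_-^2$, and $\Delta_{\rm all}\ge\exp(-C/\gamma_-)$.

(c) If $\G$ is star-shaped and $\Delta_{\rm sr}\ge C/n$, then
\begin{equation}
\Delta_{\rm seq}\ge c\,\Delta_{\rm sr}^2,\qquad \Delta_{\rm all}\ge\exp(-C/\Delta_{\rm sr}). \label{rates}
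\end{equation}
\end{theorem}

Now let $Q$ and $\G=\G_n$ vary with $n$. Say that a sequence of schemes and estimators attains the bound at noise level $\sigma$ if, for every $M>0$,
\[
\limsup_{n\to\infty}\ \sup_{P\in\M(\G_n,\sigma)}\big[E\min\{n(\hat\theta-\theta)^2,M\}-V(P)\big]\le0 .
\]
This weak requirement is met if $nE(\hat\theta-\theta)^2\le V(P)+o(1)$ uniformly. It is also met if $n^{1/2}(\hat\theta-\theta)$ is uniformly asymptotically $N\{0,V(P)\}$. Let $\mathcal N(\delta,\G_n)$ be the largest size of a subset of $\G_n$ that is $\delta$-separated, meaning that its pairwise distances are at least $\delta$.

\begin{corollary}
Under (C1) and (C3), the following statements are equivalent.
\begin{enumerate}
\item[(i)] For every $\sigma\ge1$, some unrestricted adaptive schemes and some estimators attain the bound.
\item[(ii)] For every $\sigma\ge1$, some estimators attain the bound under simple randomization.
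\item[(iii)] For every $\delta>0$, $\log\mathcal N(\delta,\G_n)=o(n)$.
\end{enumerate}
If the classes are star-shaped, ``every $\sigma$'' may be replaced by ``some $\sigma$''. Under (iii), the estimator in (ii) can be chosen so that, uniformly in $P$,
\[
\hat\theta=\frac1n\sum_{i=1}^nT_i\{Y_i-g(W_i)\}+o_p(n^{-1/2}).
\]
\end{corollary}

Thus the conclusion of Ye et al.\ (2022), that balancing is not needed for full efficiency, holds in every dimension. For $K$ equally likely strata, (iii) says that $K=o(n)$. Suppose instead that there are $d$ independent balanced binary factors, and that $g$ is an arbitrary bounded function of $s$ unknown ones among them. Then (iii) says that $2^s+\log\binom ds=o(n)$. Beyond these limits, no scheme and no estimator attain the bound.

Theorems 1 and 2 have a common source. A scheme can balance many directions on one set of patients, but Lemma 1 shows that it cannot balance the same directions on all $n$-subsets of a larger set. On average, at most a fraction $b(\lambda)$ of the eigenvalues of $G$ lie below $\lambda$. A statistic that is efficient in the mock trials therefore reveals the scores in almost every direction, and this is all that adjustment needs. For Theorem 2 we apply the lemma to the posterior covariance of $g$ given the data of the whole larger set. That matrix does not depend on the subset, which lets us treat nonlinear estimators and response-adaptive schemes.

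\section{Examples}

We show that neither inequality in (\ref{rates}) can be improved apart from the constants, and we locate minimization on this scale. Let $\pi=1/2$ and $\sigma=1$.
\begin{description}
\item[Case I.] The covariate is a stratum $Z$, uniform on $\{1,\ldots,K\}$, and $\G$ consists of all functions bounded by 1.
\item[Case II.] Here $W=(Z,U)$, with $Z$ as in case I and $U$ an independent uniform variable on $[-1,1]$. The class $\G$ consists of the functions $\beta_ZU$ with $\max_z|\beta_z|\le1$.
\item[Case III.] Here $W$ is uniform on $\{-1,1\}^K$, so there are $K$ factors and $2^K$ strata. In the definition of $\Delta$, replace $\M(\G,1)$ by the additive model with $\mu_t(W)=\alpha_t+\beta_t^TW$, $|\beta_t|\le1$, $|\alpha_0+\alpha_1|\le1$, and constant conditional variances $\sigma_t^2\le1$.
\end{description}
By minimization we mean the following rule. With probability $p_0\in(1/2,1)$, the new patient receives the arm that gives the smaller sum, over all levels of all factors, of the squared differences between the arm sizes. Otherwise the patient receives the other arm. Ties are settled by a fair coin.

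\begin{theorem}
Let $C\le K\le cn$. In all three cases $\Delta_{\rm sr}\ge cK/n$, $\Delta_{\rm seq}\ge c(K/n)^2$ and $\Delta_{\rm all}\ge\exp(-Cn/K)$. In cases I and II, $\Delta_{\rm sr}\le CK/n$. The following bounds hold uniformly over the model.

(a) In case I, post-stratification after stratified permuted blocks of size two has excess variance at most $C(K/n)^2$.

(b) In case II, the unadjusted estimator after a suitable unrestricted covariate-adaptive scheme has excess variance at most $C\exp(-cn/K)$.

(c) In case III, separate linear adjustment in each arm after minimization has excess variance at most $C(K/n)^2$. Here the constants depend on $p_0$.
\end{theorem}

The estimator in (a) is the estimator $\hat\theta$ of Ye et al.\ (2022). The one in (c) is their $\hat\theta_A$ with no post-stratification and with the factors as regressors. The proof specifies them on the events where their formulas break down. Part (c) is an optimality property of minimization that holds even when almost all strata are empty. No sequential scheme and no estimator improve on it by more than a constant factor, even if the scheme uses earlier responses.

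Theorem 3 also shows that the invariance is a feature of full efficiency. If $K/n$ is a small positive constant, no procedure attains the bound, and the schemes in (a)--(c) are strictly better than simple randomization at first order.

\section{Recommendations and Discussions}

The results separate two decisions in planning a trial. The first is how rich a class of prognostic functions one can hope to remove completely from the variance. Corollary 2 shows that the class and the sample size determine this, so a more elaborate randomization should not be used to justify a richer class. The second is how to reduce the remaining loss. Here balancing helps, and cases I and III support balancing the same terms that will be adjusted for. In both cases the loss $n\Delta$, measured in patients, falls from at least the order $K$ to the order $K^2/n$. A trial that assigns patients on arrival cannot do better.

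There are some limitations. We have treated two arms and rational allocation ratios. The benchmark $V(P)$ refers to the given allocation, and a response-adaptive scheme can beat it at particular populations by changing the allocation. Theorem 1 concerns null populations and their local alternatives. Its expectation $E_*$ would be simulated in practice, which preserves the level, but we have not studied the number of simulations needed to preserve the power. The estimator in Theorem 2(a) uses a net of $\G$ in $L^2(Q)$ and need not be easy to compute. The lower bounds hold even though $Q$ and $\sigma$ are known.

\section*{Supplementary Material}
The Supplementary Material, which follows the references, proves all the results.

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
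\item Atkinson, A. C. (1982). Optimum biased coin designs for sequential clinical trials with prognostic factors. {\it Biometrika} 69, 61--67.
\item Bai, Y., Liu, J., Shaikh, A. M. and Tabord-Meehan, M. (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.
\item Bertsimas, D., Johnson, M. and Kallus, N. (2015). The power of optimization over randomization in designing experiments involving small samples. {\it Oper. Res.} 63, 868--876.
\item Bhat, N., Farias, V. F., Moallemi, C. C. and Sinha, D. (2020). Near-optimal A-B testing. {\it Manage. Sci.} 66, 4477--4495.
\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\it Z. Wahrsch. verw. Geb.} 65, 181--237.
\item Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2019). Inference under covariate-adaptive randomization with multiple treatments. {\it Quant. Econ.} 10, 1747--1785.
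\item Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
\item Efron, B. (1971). Forcing a sequential experiment to be balanced. {\it Biometrika} 58, 403--417.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} 1, 59--79.
\item Golubev, G. and H\"ardle, W. (2000). Second order minimax estimation in partial linear models. {\it Math. Methods Statist.} 9, 160--175.
\item Gu, Y., Liu, L. and Ma, W. (2025). Assumption-lean covariate adjustment under covariate adaptive randomization when $p=o(n)$. arXiv:2512.20046.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. {\it Econometrica} 66, 315--331.
\item Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. {\it J. Am. Statist. Assoc.} 119, 2934--2946.
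\item Jiang, L., Li, L., Miao, K. and Zhang, Y. (2023). Adjustment with many regressors under covariate-adaptive randomizations. arXiv:2304.08184.
\item Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. {\it J. R. Statist. Soc.} B 80, 85--112.
\item Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. {\it Ann. Statist.} 15, 1548--1562.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} 1, 38--53.
\item Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
\item Lov\'asz, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. {\it European J. Combin.} 7, 151--160.
\item Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. {\it Random Struct. Algorithms} 12, 51--62.
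\item Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. {\it Biometrics} 31, 103--115.
\item Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.
\item Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. {\it Statist. Sci.} 17, 286--327.
\item Senn, S., Anisimov, V. V. and Fedorov, V. V. (2010). Comparisons of minimization and Atkinson's algorithm. {\it Statist. Med.} 29, 721--730.
\item Tao, Y. and Zhang, L.-X. (2026). Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.
\item Taves, D. R. (1974). Minimization: a new method of assigning patients to treatment and control groups. {\it Clin. Pharmacol. Ther.} 15, 443--453.
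\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\item Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. {\it Proc. Natl. Acad. Sci.} 113, 12673--12678.
\item Ye, T., Yi, Y. and Shao, J. (2022). Inference on the average treatment effect under minimization and other covariate-adaptive randomization methods. {\it Biometrika} 109, 33--47. arXiv:2007.09576.
\item Zelen, M. (1974). The randomization and stratification of patients to clinical trials. {\it J. Chronic Dis.} 27, 365--375.
\end{description}}

\clearpage
\begin{center}{\LARGE\bf Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Technical Proofs}

\subsection*{Proof of Theorem 1}

We start with the lemma on which Theorems 1 and 2 both rest.

\begin{lemma}
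Assume (C3). Let $N=n+m$ with $1\le m\le n$, let $X_1,\ldots,X_N$ be exchangeable, and let $\omega$ be independent of them. Let $\Gamma=\Gamma(X_1,\ldots,X_N)$ be a symmetric $N\times N$ matrix with $0\preceq\Gamma\preceq\Id$, such that permuting the $X_i$ permutes its rows and columns in the same way. Put $r=E(\tr\,\Gamma)/N$. Let $u_1,\ldots,u_n\in\{1-\pi,-\pi\}$ be functions of $(X_1,\ldots,X_n,\omega)$, and let $u=(u_1,\ldots,u_n,0,\ldots,0)^T$. If $\eta>0$ and $E(u^T\Gamma u)\le n\eta$, then
\begin{equation}
r\le\frac1N+\frac{2\log(96qn/m)}{\log(1+1/\eta)}. \label{all}
\end{equation}
If in addition each $u_j$ is a function of $(X_1,\ldots,X_j,\omega)$, then
\begin{equation}
r\le 2p^{-2}\max\{1/m,\ (2\eta n/m)^{1/2}\}. \label{seq}
\end{equation}
\end{lemma}

\begin{proof}
{\bf Unrestricted case.} Let $B=\Id+\Gamma/\eta$ and $|w|_B=(w^TBw)^{1/2}$. For an $n$-subset $S$ of $\{1,\ldots,N\}$, apply the functions $u_1,\ldots,u_n$ to $(X_i)_{i\in S}$, taken in increasing order of $i$. Place the results in the positions $S$ of a vector $u^S$ that is zero elsewhere. Then $w^S=qu^S$ is an integer vector with $w^S\equiv-a1_S\pmod q$, where $1_S$ is the indicator vector of $S$. By exchangeability,
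\begin{equation}
E|w^S|_B^2\le2nq^2\quad\mbox{for every }S. \label{short}
\end{equation}
Put $d=N-1$. On $\mathbb R^d$ define the norm $|x|_\circ=\min_{t\in\mathbb R}|(x,t)|_B$. Its matrix is the Schur complement $B^\circ$ of $B_{NN}$, and $\det B^\circ=\det B/B_{NN}$. By concavity, $\log(1+x/\eta)\ge x\log(1+1/\eta)$ for $x\in[0,1]$. Since $B_{NN}\le1+1/\eta$,
\begin{equation}
\log\det B^\circ\ge(\tr\,\Gamma-1)\log(1+1/\eta). \label{det}
\end{equation}
For $y\in(\mathbb Z/q\mathbb Z)^d$ let $\ell(y)=\min\{|w|_\circ:w\in\mathbb Z^d,\ w\equiv y\pmod q\}$, and let $\bar\ell$ be the average of $\ell$ over all $y$.

We first show that every residue class contains a short vector. Fix $y$, and let $y'$ solve $-ay'\equiv y$, which is possible because $a$ and $q$ are coprime. For $j\le d$ choose $k_j\in\{0,\ldots,q-1\}$ with $k_j\equiv y_1'+\cdots+y_j'$. The first $d$ coordinates of
\[
\sum_{j=1}^dk_j(1_{\{j\}}-1_{\{j+1\}})
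\]
are congruent to $y'$. This vector is a sum of $2(q-1)$ differences $1_J-1_{J+1}$, where $J$ is the set of $j$ of a given parity with $k_j\ge l$, for $l=1,\ldots,q-1$. Each $J$ is disjoint from $J+1$ and has at most $n$ elements. Split it into at most $\lceil n/m\rceil\le2n/m$ pieces $J'$ of size at most $m$. At least $n-|J'|$ indices lie outside $J'\cup(J'+1)$. Adding the same $n-|J'|$ of them to both sets gives $1_{J'}-1_{J'+1}=1_S-1_{S'}$ with $|S|=|S'|=n$. Hence $y$ is congruent to the first $d$ coordinates of a signed sum of at most $8(q-1)n/m$ vectors $w^S$, with sets $S$ that depend only on $y$. By (\ref{short}) and Minkowski's inequality,
\begin{equation}
E(\bar\ell^{\,2})\le\max_yE\{\ell(y)^2\}\le128(q-1)^2n(qn/m)^2. \label{ell}
\end{equation}

Next we bound the covering radius $\mu=\sup_{x\in\mathbb R^d}\min_{z\in\mathbb Z^d}|x-z|_\circ$, which is finite. Averaging $\ell(y)\le\ell(y-y'')+\ell(y'')$ over $y''$ shows that $\max\ell\le2\bar\ell$. Given $x$, choose $z\in\mathbb Z^d$ with $|qx-z|_\circ\le\mu$, and then $w\equiv z\pmod q$ with $|w|_\circ\le2\bar\ell$. The integer vector $(z-w)/q$ is within $(\mu+2\bar\ell)/q$ of $x$. Taking the supremum over $x$ gives $\mu\le2\bar\ell/(q-1)$.

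The integer translates of $\{x:|x|_\circ\le\mu\}$ cover $\mathbb R^d$, so this ellipsoid has volume at least 1. The Euclidean unit ball has volume at most $(18/d)^{d/2}$. Therefore $(\det B^\circ)^{1/d}\le18\mu^2/d$. By (\ref{ell}) and $d\ge n$,
\[
E\{(\det B^\circ)^{1/d}\}\le18\cdot4\cdot128\,(qn/m)^2=(96qn/m)^2 .
\]
Jensen's inequality and (\ref{det}) give $(Nr-1)\log(1+1/\eta)\le2d\log(96qn/m)$, which implies (\ref{all}).

{\bf Sequential case.} Put $h=p^2r/2$. If $mh<1$ there is nothing to prove, so assume $mh\ge1$. Let $u^{(j)}=(u_1,\ldots,u_j,0,\ldots,0)^T$ and $a_j=E(u^{(j)T}\Gamma u^{(j)})$. For $l\ge j$, exchanging $X_j$ and $X_l$ leaves $u^{(j-1)}$ unchanged. The coordinates $j,\ldots,N$ of $\Gamma u^{(j-1)}$ therefore have equal second moments, and there are more than $m$ of them. As $\Gamma^2\preceq\Gamma$,
\[
E\{(\Gamma u^{(j-1)})_j^2\}\le a_{j-1}/m .
\]
Using $p\le|u_j|\le1$, $E(\Gamma_{jj})=r$ and $2|x|\le h+x^2/h$, we obtain
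\[
a_j=a_{j-1}+E(u_j^2\Gamma_{jj})+2E\{u_j(\Gamma u^{(j-1)})_j\}\ge\Big(1-\frac1{mh}\Big)a_{j-1}+h .
\]
Since $1\le mh\le n$, iteration gives $n\eta\ge a_n\ge mh^2[1-\exp\{-n/(mh)\}]\ge mh^2/2$. This proves (\ref{seq}).
\end{proof}

We now prove the theorem. Under a null population, the observed pairs $(W_i,Y_i)$, $i\le N$, are independent and identically distributed. Moreover, $\tilde u$ is conditionally independent of the responses given the covariates. The vector $\hat e$ depends only on these pairs. Hence the re-randomization distribution is the conditional distribution of $\tilde A$ given the pairs, which proves (a). For the same reason,
\begin{equation}
E(\tilde A-\tilde u^Te)^2\le\Lambda E|\hat e-e|^2 . \label{acc}
\end{equation}

A mock trial has the same distribution as a real trial under the original scheme. So in step 1 we have $A=u^Te+R$ with $E\{E_*(R^2)\}\le n\varepsilon$. Let $\Pi$ be the orthogonal projection on the eigenspaces of $G$ with eigenvalue at most $\lambda$. Then
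\[
\hat e-e=-\Pi e+(N/n)G_\lambda^-E_*(uR),
\]
and the two terms are orthogonal. For a unit vector $x$, the Cauchy--Schwarz inequality gives
\[
\{(N/n)x^TG_\lambda^-E_*(uR)\}^2\le(x^TG_\lambda^-GG_\lambda^-x)(N/n)E_*(R^2)\le NE_*(R^2)/(n\lambda).
\]
The second term thus has expected squared norm at most $N\varepsilon/\lambda$. The matrix $\Pi$ depends only on the covariates. Given these, the scores are independent with mean zero and variance at most 1. Hence $E|\Pi e|^2\le Nr$, where $r=E(\tr\,\Pi)/N$, and
\begin{equation}
E|\hat e-e|^2\le N(r+\varepsilon/\lambda). \label{ehat}
\end{equation}

Apply Lemma 1 with $X_i=W_i$ and $\Gamma=\Pi$. By exchangeability, $E(u^T\Pi u)$ is the same for every ordered draw in step 1, so it equals
\[
(n/N)E\{\tr(\Pi G)\}\le n\lambda r\le n\lambda .
\]
Taking $\eta=\lambda$ in (\ref{all}) gives $r\le b(\lambda)$. If the scheme is sequential and $r>0$, taking $\eta=\lambda r$ in (\ref{seq}) gives $r\le\max\{2/(p^2m),8\lambda n/(p^4m)\}$. With (\ref{acc}) and (\ref{ehat}), this proves (b).

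\subsection*{Proof of Corollary 1}

All limits are taken along an arbitrary sequence of pairs from ${\cal F}_n$, and so they are uniform. Put $e_i=e(W_i,Y_i)$ and $\zeta_n=2n^{-1/2}\sum_{i\le n}u_ie_i$. Under $P$, given the covariates and assignments, the terms $2u_ie_i$ are independent, centered and bounded by $L$. Their average variance tends to 1 in probability. Hence $\zeta_n$ converges in distribution to $N(0,1)$ and has uniformly sub-Gaussian tails.

The likelihood ratio of the alternative to $P$ is $\prod_i(1+2hu_ie_i/n^{1/2})$. Its logarithm is $h\zeta_n-h^2/2+o_p(1)$, and its second moment is at most $\exp(h^2L^2)$. It therefore differs from $\exp(h\zeta_n-h^2/2)$ by $o(1)$ in mean. The events $\{B_n>z\}$ and $\{\zeta_n>z\}$ have equal limiting probabilities under both hypotheses, so
\[
E\big[\{1(\zeta_n>z)-1(B_n>z)\}\{\exp(h\zeta_n)-\exp(hz)\}\big]\to0 .
\]
The integrand is nonnegative and the limit law of $\zeta_n$ is continuous. Thus the two events differ with probability tending to zero. As this holds for every $z$, we get $B_n-\zeta_n\to0$ in probability.

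Let $B_n^M$ be $B_n$ truncated to $[-M,M]$. The fourth moment of $\zeta_n$ is bounded, so $\limsup_n\sup_{{\cal F}_n}E(B_n^M-\zeta_n)^2$ tends to zero as $M\to\infty$. If $M_n\to\infty$ slowly enough, then
\[
\varepsilon_n=n^{-1}+\sup_{{\cal F}_n}E(B_n^{M_n}-\zeta_n)^2\to0 .
\]
Apply steps 1--3 to $A=n^{1/2}B_n^{M_n}/(2L)$, whose score is $e/L$. Take $\lambda=\varepsilon_n^{1/2}$ and $m=\lceil n/\log(1/\varepsilon_n)\rceil$. Then $m=o(n)$ and $b(\lambda)+\varepsilon_n/\lambda\to0$, so (\ref{ehat}) gives $E|L\hat e-e|^2=o(N)$.

Under simple randomization, $2L\tilde A/N^{1/2}$ therefore differs from $2\tilde u^Te/N^{1/2}$ by $o(1)$ in mean square. It follows that its randomization distribution converges in probability to $N(0,1)$. With probability tending to one, the test agrees with the one that rejects when $2\tilde u^Te/N^{1/2}>\Phi^{-1}(1-\alpha)$. Since $N/n\to1$, the likelihood expansion above also holds for the new trial, and Le Cam's third lemma gives the stated power. The level follows from Theorem 1(a).

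\subsection*{Proof of Theorem 2}

\begin{lemma}
Let $\delta^2>\rho(x)$, and let $t=2^j\delta$ for an integer $j\ge0$. A $\delta$-separated subset of $\G$ of diameter at most $4t$ has at most $\exp(2xt^2)$ elements.
\end{lemma}

\begin{proof}
We claim that the logarithm of its size is at most $\sum_{l=0}^jH(2^l\delta)$. For $j=0$ this is the definition of $H$. For $j\ge1$, take a maximal $2\delta$-separated subset. The open balls of radius $2\delta$ around its points cover the set, and each contains at most $\exp\{H(\delta)\}$ elements of the set. The claim follows by induction on $j$. Finally, $H(2^l\delta)<x4^l\delta^2$ for all $l\ge0$.
\end{proof}

{\bf Upper bound.} Use simple randomization, split the patients into two halves, and let $k=\lfloor n/4\rfloor$. In each half we construct an estimator $\hat g$ as follows. Let $\tilde\theta$ be the mean of $T_iY_i=\theta+T_i\{g(W_i)+\xi_i^{(I_i)}\}$ over the first $k$ patients. It is unbiased for $\theta$, and by Bernstein's inequality $\P(|\tilde\theta-\theta|>\sigma)\le2\exp(-cn)$. Condition on a value of $\tilde\theta$ with $|\tilde\theta-\theta|\le\sigma$. For the next $k$ patients put
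\[
\tilde Y_i=vT_i(T_iY_i-\tilde\theta)=vT_i^2\{g(W_i)+\xi_i^{(I_i)}\}+vT_i(\theta-\tilde\theta).
\]
Then $E(\tilde Y_i\mid W_i)=g(W_i)$, and $E(|\tilde Y_i|^l\mid W_i)\le l!(C\sigma)^l$ for all $l\ge1$.

For $f\in\G$, let $L_f$ be the mean of $\{\tilde Y_i-f(W_i)\}^2-\{\tilde Y_i-g(W_i)\}^2$ over these $k$ patients. Each summand has mean $\|f-g\|^2$. Its $l$th absolute moment is at most $l!(C\sigma)^l\|f-g\|^2$ for $l\ge2$. By Bernstein's inequality, there is $c_1>0$ such that, with $x=c_1n/\sigma^2$,
\begin{equation}
\P\big(\big|L_f-\|f-g\|^2\big|\ge t^2/4\big)\le2\exp(-3xt^2)\quad\mbox{whenever }t\ge\|f-g\|. \label{bern}
\end{equation}
Put $\delta^2=\rho(x)+1/x$. Fix a maximal $\delta$-separated subset of $\G$, which is finite by Lemma 2. Let $\hat g$ be its least squares fit to the $\tilde Y_i$, so that $\hat g$ minimizes $L_f$ over the subset. The subset contains some $f_0$ with $\|f_0-g\|<\delta$.

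Let $t=2^j\delta$ with $j\ge1$, and suppose that $t\le\|\hat g-g\|<2t$. Then either $L_{f_0}\ge t^2/2$, or $L_f<t^2/2$ for some $f$ in the subset with $t\le\|f-g\|<2t$. By (\ref{bern}) and Lemma 2, this has probability at most $4\exp(-xt^2)\le4\exp(-4^j)$. Summing over $j$ and allowing for the event $|\tilde\theta-\theta|>\sigma$, we obtain
\[
E\|\hat g-g\|^2\le C\delta^2+8\exp(-cn)\le C\sigma^2(\gamma_++1/n).
\]

Let $\hat g_{-i}$ be the estimator from the half that does not contain $i$, and put
\[
\hat\theta=\frac1n\sum_{i=1}^nT_i\{Y_i-\hat g_{-i}(W_i)\}=\theta+\frac1n\sum_{i=1}^n\psi_i+R_1+R_2,\qquad\psi_i=T_i\{Y_i-g(W_i)\}-\theta .
\]
Here $R_1$ and $R_2$ are the sums of $n^{-1}T_i(g-\hat g_{-i})(W_i)$ over the two halves. Because $\mu_1-g=\pi\tau$ and $\mu_0-g=-(1-\pi)\tau$, we have $E(\psi_i)=0$, $E(\psi_i^2)=V(P)$ and $E(\psi_iT_i\mid W_i)=0$. Conditioning on the other half shows that $R_1$ and $R_2$ have mean zero and are uncorrelated with every $\psi_i$. Hence $\hat\theta$ is unbiased, and
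\begin{equation}
nE(\hat\theta-\theta)^2-V(P)=nE(R_1+R_2)^2\le(2/v)E\|\hat g-g\|^2 . \label{upper}
\end{equation}
This proves (a).

\medskip
{\bf Lower bounds.} For later use, note that this part needs the boundedness of $\G$ only through
\begin{equation}
E\{(f-f')^4(W)\}\le12\|f-f'\|^2\qquad(f,f'\in\G). \label{four}
\end{equation}
Let $s=p\sigma$ and $C_1=128/p^2$. Choose $\delta$ with $\delta^2\ge\sigma^2\gamma_-/2$ and $H(\delta)\ge128n\delta^2/s^2$. Choose a finite set $F\subset\G$ with pairwise distances in $[\delta,4\delta]$ and $\log|F|\ge128n\delta^2/s^2$. If $n\gamma_-\ge1$, then also $\log|F|\ge4\log2$. Let $f$ be uniform on $F$, and consider the populations
\begin{equation}
Y^{(1)}=f(W)+\pi(\theta+\sigma\zeta),\qquad Y^{(0)}=f(W)-(1-\pi)(\theta+\sigma\zeta), \label{sub}
\end{equation}
where $\zeta\sim N(0,1)$ is independent of $W$. They belong to $\M(\G,\sigma)$ because $E\exp|\zeta|<3$. They have $g=f$ and $V(P)=\sigma^2$. Under either assignment, $T_iY_i=\theta+T_if(W_i)+\sigma\zeta_i$.

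{\it Step 1: Fisher information.} Fix an adaptive scheme and let $\cal D$ be the observed data, including $\omega$. Given $f$, the score for $\theta$ is $\sum_i\zeta_i/\sigma$. With $f$ integrated out, the score is the conditional expectation of this sum given $\cal D$. The information is therefore
\begin{equation}
J(\theta)=\frac n{\sigma^2}-\frac1{\sigma^4}E_\theta\,\var_\theta\Big\{\sum_{i=1}^nT_if(W_i)\ \Big|\ {\cal D}\Big\}. \label{info}
\end{equation}

{\it Step 2: a larger sample.} Let $N=2n$. For $i\le N$ let $X_i=(W_i,O_i)$, where the $W_i$ are independent with law $Q$, and $O_i$ is $f(W_i)$ plus an independent $N(0,s^2)$ error. The $X_i$ are exchangeable. For fixed $\theta$, the trial can be generated by setting successively
\[
Y_i=O_i+\theta/T_i+(\sigma^2/T_i^2-s^2)^{1/2}\zeta_i'\qquad(i\le n).
\]
Here $1/|T_i|\ge p$, and the $\zeta_i'$ are further independent standard normal variables. Let $\omega'$ consist of $\omega$ and the $\zeta_i'$. Then $\cal D$ and $u$ are functions of $(X_1,\ldots,X_n,\omega')$. For a sequential scheme, $u_j$ is a function of $(X_1,\ldots,X_j,\omega')$.

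Let $\Sigma$ be the conditional covariance matrix of $\{f(W_i)\}_{i\le N}$ given $X_1,\ldots,X_N$, and put $\Gamma=\Sigma(\Sigma+s^2\Id)^{-1}$. This matrix satisfies the conditions of Lemma 1, and $\Sigma\succeq s^2\Gamma$. Further conditioning on $(X_1,\ldots,X_N,\omega')$ can only reduce the expected variance in (\ref{info}). That expected variance is therefore at least $(s/v)^2E(u^T\Gamma u)$. Since $s/v\ge\sigma$,
\begin{equation}
J(\theta)\le n(1-\eta_\theta)/\sigma^2,\qquad\eta_\theta=E_\theta(u^T\Gamma u)/n . \label{J}
\end{equation}

{\it Step 3: the trace of $\Gamma$.} Let $O_i'$ be a second observation of $f(W_i)$, with a new $N(0,s^2)$ error. Given the $X_i$, the best affine predictor of $\{f(W_i)\}_{i\le N}$ from the $O_i'$ has error covariance $s^2\Gamma$. So $r=E(\Gamma_{NN})$ satisfies
\[
s^2r\ge E\,\var\{f(W_N)\mid X_i,O_i',\ i\le N\}.
\]
The average of $O_N$ and $O_N'$ is sufficient for $f(W_N)$. Let $\phi_y$ be its $N(y,s^2/2)$ density when $f(W_N)=y$. If $y$ has prior $\nu$, and $\phi=\int\phi_y\,d\nu(y)$, then the expected posterior variance of $y$ is
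\[
\frac12\iint(y-y')^2\Big(\int\frac{\phi_y\phi_{y'}}\phi\Big)d\nu(y)d\nu(y')\ge\frac12\iint(y-y')^2\exp\Big\{-\frac{(y-y')^2}{2s^2}\Big\}d\nu(y)d\nu(y').
\]
The inequality holds because $\int\phi_y\phi_{y'}/\phi\ge\{\int(\phi_y\phi_{y'})^{1/2}\}^2$.

Let $f'$ be a conditionally independent copy of $f$ given $(X_i,O_i')_{i<N}$, and put $D=f(W_N)-f'(W_N)$. Take for $\nu$ the conditional law of $f(W_N)$ given these data and $W_N$. Jensen's inequality with weight $D^2$, together with (\ref{four}) and $s\ge p$, yields
\[
s^2r\ge\tfrac12E[D^2\exp\{-D^2/(2s^2)\}]\ge\tfrac12\exp(-6/p^2)E(D^2).
\]
The mutual information between $f$ and $(X_i,O_i')_{i<N}$ is at most $N(4\delta)^2/s^2\le\frac14\log|F|$. By Fano's inequality $\P(f'\ne f)\ge1/2$, so $E(D^2)=E\|f-f'\|^2\ge\delta^2/2$. We conclude that $r\ge c\gamma_-$.

{\it Step 4: conclusion.} If $n\gamma_-\ge C$ with $C$ large enough, then $nr>2/p^2$. Under simple randomization, $u$ is independent of $\Gamma$ and $\eta_\theta=vr$. For the other two classes, apply Lemma 1 with $m=n$. We find that $\eta_\theta\ge\eta_0$ for all $\theta$, where
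\[
\eta_0=vr\ \mbox{ (simple)},\qquad \eta_0=p^4r^2/8\ \mbox{ (sequential)},\qquad \eta_0=(96q)^{-4/r}\ \mbox{ (unrestricted)}.
\]
Given $M>0$, give $\theta$ the squared cosine density on $|\theta|\le\frac12(M/n)^{1/2}$, independently of $f$. Its Fisher information is at most $40n/M$. If $\hat\theta^*$ is the projection of $\hat\theta$ on this interval, then $n(\hat\theta^*-\theta)^2\le\min\{n(\hat\theta-\theta)^2,M\}$. The van Trees inequality (Gill and Levit 1995) states that the Bayes mean squared error is at least the reciprocal of the sum of $E\{J(\theta)\}$ and the prior information. It applies here because the likelihood is a finite mixture of Gaussian likelihoods. By (\ref{J}),
\begin{equation}
\sup_PE\min\{n(\hat\theta-\theta)^2,M\}\ge\frac{\sigma^2}{1-\eta_0+40\sigma^2/M}, \label{vt}
\end{equation}
where the supremum is over the populations (\ref{sub}). Letting $M\to\infty$ gives $\Delta\ge\eta_0$, which proves (b).

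\medskip
{\bf Star-shaped classes.} Contracting a subset towards the center of $\G$ shows that $H$ is nonincreasing. If $H(\delta)\ge x\delta^2$ and $k\ge1$, then $H(\delta/k^{1/2})\ge kx(\delta/k^{1/2})^2$. Thus
\begin{equation}
\rho(x)/k\le\rho(kx)\le\rho(x). \label{star}
\end{equation}
It follows that $\gamma_+\le C\gamma_-$. By (a), $\gamma_-\ge c\Delta_{\rm sr}$ once $n\Delta_{\rm sr}$ is large enough, and (c) follows from (b).

\subsection*{Proof of Corollary 2}

Write $\rho_n$ for the function $\rho$ of $\G_n$. We claim that (iii) holds if and only if $\rho_n(\kappa n)\to0$ for every $\kappa>0$. Under (iii), for fixed $\delta$ and large $n$, we have $H(\delta')\le\log\mathcal N(\delta,\G_n)<\kappa n\delta'^2$ for all $\delta'\ge\delta$. So $\rho_n(\kappa n)\le\delta^2$. Conversely, let $\delta\le1/2$ and $\rho_n(\kappa n)<\delta^2$. The class has diameter at most 2, so Lemma 2 with $t\in[1/2,1]$ gives $\log\mathcal N(\delta,\G_n)\le2\kappa n$. As $\kappa$ is arbitrary, the claim follows.

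Hence (iii) implies $\gamma_+\to0$ for every $\sigma$. Then (\ref{upper}) gives (ii) and the linear expansion. Clearly (ii) implies (i).

If the bound is attained at level $\sigma$, then $\rho_n(C_1n/\sigma^2)\to0$. Otherwise $\eta_0$ would stay away from zero along a subsequence, and (\ref{vt}) with a large fixed $M$ would give a contradiction. Because $\rho_n$ is nonincreasing, taking $\sigma$ arbitrarily large shows that (i) implies (iii). For star-shaped classes, one value of $\sigma$ suffices by (\ref{star}).

\subsection*{Proof of Theorem 3}

In case III take $\G=\{\beta^TW:|\beta|\le1\}$. It satisfies (\ref{four}), since $E(\beta^TW)^4\le3|\beta|^4$. The populations (\ref{sub}) with $\sigma=1$ lie in the additive model, so Theorem 2(b) applies to that model.

In all three cases, $\G$ is a convex subset of a $K$-dimensional space, and a volume comparison gives $H(\delta)\le K\log9$. By the Varshamov--Gilbert bound, there are at least $\exp(K/8)$ sign vectors that differ pairwise in at least $K/4$ positions. Rescaling them gives $H(\delta)\ge K/8$ for $\delta^2\le1/3$. Thus $\gamma_+$ and $\gamma_-$ have the order $K/n$, and the first assertions follow from Theorem 2.

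\medskip
{\bf Case I.} Let $n_z$ be the size of stratum $z$, and let $\hat\theta=\sum_zn_zd_z/n$. Here $d_z$ is the difference between the arm means if $n_z\ge2$, and $d_z=T_iY_i$ if $i$ is the only patient in the stratum. Given $Z_1,\ldots,Z_n$, the $d_z$ are independent with means $\tau(z)$. Put $s_z=2\{\var(Y^{(1)}\mid z)+\var(Y^{(0)}\mid z)\}$, which is bounded by a constant. Then
\[
n_z^2\var(d_z\mid Z_1,\ldots,Z_n)-n_zs_z=
\begin{cases}0,&n_z\mbox{ even},\\ s_zn_z/(n_z^2-1),&n_z\ge3\mbox{ odd},\\ 4g(z)^2,&n_z=1.\end{cases}
\]
Each value is at most $C/(n_z+1)$, and $E\{1/(n_z+1)\}\le K/n$. Summing over $z$ and dividing by $n$ gives $n\,\var(\hat\theta)-V(P)\le C(K/n)^2$.

\medskip
{\bf Case II.} In each stratum, choose the signs that minimize $|\sum\pm U_i|$, and call the minimum $d_z$. Decide by a fair coin, independently across strata, which sign receives treatment 1. The estimator $\hat\theta=n^{-1}\sum_iT_iY_i$ is unbiased. Write
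\[
T_iY_i=T_ig(W_i)+\tau(W_i)+T_i\{Y_i-\mu_{I_i}(W_i)\}.
\]
The sums of the three terms are uncorrelated, so
\[
n\,\var(\hat\theta)-V(P)=\frac1nE\Big\{\sum_iT_ig(W_i)\Big\}^2\le\frac4n\sum_zE(d_z^2).
\]
Choosing signs greedily shows that $d_z\le1$. Lueker (1998) proved that $E\min|\sum_{i\le k}\pm U_i|\le C\exp(-ck)$ for $k$ independent uniform variables on $[-1,1]$. Since $n_z$ is binomial with mean $n/K$, we have $E(d_z^2)\le CE\exp(-cn_z)\le C\exp(-c'n/K)$ for some $c'>0$. This proves (b).

\medskip
{\bf Case III.} Let $t_i=2I_i-1$, $\varphi_i=(K^{1/2},W_i^T)^T$ and $S_j=\sum_{i\le j}t_i\varphi_i$. After $j$ patients, the sum of the squared marginal differences is $|S_j|^2/2$. Minimization therefore prefers $t_{j+1}=-{\rm sign}(S_j^T\varphi_{j+1})$.

Write $E_j$ for expectation given the first $j$ patients and their assignments, and put $c_0=p_0-1/2$. By symmetry and Khintchine's inequality, $E_j|S_j^T\varphi_{j+1}|\ge|S_j|/2$. Since $|\varphi_{j+1}|^2=2K$,
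\[
E_j|S_{j+1}|^2\le|S_j|^2+2K-2c_0|S_j| .
\]
Put $x_j=(|S_j|^2+K^2)^{1/2}$. Then $|x_{j+1}-x_j|\le(2K)^{1/2}$ and
\[
E_j(x_{j+1}-x_j)\le(K-c_0|S_j|)/x_j\le2K/x_j-c_0 .
\]
Let $\kappa=c_0/4$ and $\Psi_j=\exp(\kappa x_j/K)$. Using $\exp(y)\le1+y+y^2$ for $|y|\le1$, we get
\[
E_j\Psi_{j+1}\le\Psi_j\Big\{1+\frac\kappa K\Big(\frac{2K}{x_j}-\frac{c_0}2\Big)\Big\}\le\Big(1-\frac{\kappa^2}K\Big)\Psi_j+\frac CK .
\]
The last step follows by treating $x_j\ge8K/c_0$ and $K\le x_j<8K/c_0$ separately. Hence $\sup_jE(\Psi_j)\le C$, and $E|S_n|^2\le CK^2$.

Now put $X_i=(1,W_i^T)^T$, $D=\sum_it_iX_i$, $D_0=\sum_it_i$ and $M_t=\sum_{i:I_i=t}X_iX_i^T$. Then $|D|\le|S_n|$. The rule can be implemented by using a fair coin with probability $2(1-p_0)$, and the preferred arm otherwise. Each arm thus contains a subsample that is selected independently of the covariates and has binomial$(n,1-p_0)$ size. For $k$ independent isotropic sub-Gaussian rows in dimension $K+1$, the least singular value exceeds $k^{1/2}-C(K^{1/2}+y)$ with probability at least $1-2\exp(-y^2)$ (Vershynin 2018, Theorem 4.6.1). So, for $K\le cn$, the event ${\cal E}=\{M_0,M_1\succeq cn\,\Id\}$ has probability at least $1-C\exp(-cn)$.

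On $\cal E$, let $\hat\theta$ be the difference between the least squares fits in the two arms, evaluated at the overall mean $\bar X$. Otherwise let $\hat\theta=T_1Y_1$. Given the covariates and assignments, the latter has mean squared error at most $CK$. It contributes at most $CnK\exp(-cn)$ to $nE(\hat\theta-\theta)^2$.

On $\cal E$, the conditional mean of $\hat\theta$ is $n^{-1}\sum_i\tau(W_i)$, and its conditional variance is $\sum_t\sigma_t^2\bar X^TM_t^{-1}\bar X$. The first column of $M_t$ is $\{n\bar X+(2t-1)D\}/2$, and its first entry is $\{n+(2t-1)D_0\}/2$. Therefore
\[
n^2\bar X^TM_t^{-1}\bar X=2n-2(2t-1)D_0+D^TM_t^{-1}D .
\]
Exchanging the arms preserves $\cal E$ and the law of the assignments, so $E(D_01_{\cal E})=0$. It follows that
\[
nE(\hat\theta-\theta)^2\le\var\{\tau(W)\}+2(\sigma_0^2+\sigma_1^2)+CE|D|^2/n^2+CnK\exp(-cn)\le V(P)+C(K/n)^2 .
\]
This proves (c).

\end{document}
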